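# How Smooth Must the Wavelet Be? Exact Prediction Exponents for the Wavelet-Based LASSO

Claude

*Autonomous unpublished manuscript*

The wavelet in a wavelet-based LASSO is usually chosen to make the coefficient function sparse. We show that its smoothness relative to the *predictor curves* also governs the rate of convergence. We consider Gaussian curves with a Sobolev-type covariance of regularity $H$, and Daubechies wavelets with Hölder exponent $\alpha$ and at least $H+1/2$ vanishing moments. The coefficient function has at most $k$ nonzero coefficients among $N$, where $\log^3N\le k\le N^{1-\eta}$. For $H\ne\alpha$, the worst-case prediction error of the optimally tuned standardized LASSO is $k^{1-\theta}N^{\theta+o(1)}/n$ whenever this quantity is polynomially small. The exponent $\theta$ is zero if $H<\alpha$. If $H>\alpha$, it is a positive, truncated Legendre transform of the $L^q$ smoothness of the wavelet. In that case the infimum of the exponents attainable with nonrandom penalty weights is $2(H-\alpha)/\{1+2(H-\alpha)\}$, even if an oracle tunes the decomposition level and the penalty at each level. For Brownian bridges with a Gaussian baseline, the standardized LASSO has $\theta=1$ with the Haar wavelet and $\theta=0$ with the next Daubechies wavelet.

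**Key Words:** Functional data analysis; Multifractal formalism; Penalized linear regression; Standardization; Wavelet regularity.

## 1. INTRODUCTION

Spectra and other densely recorded curves are often used to predict a scalar through the functional linear model

$$y_i=\int_0^1x_i(t)\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Zhao, Ogden, and Reiss (2012) estimated $\omega$ by applying the LASSO (Tibshirani 1996) to $N$ wavelet coefficients, tuning both the penalty and the lowest decomposition level $j_0$. They obtained good results with a smooth wavelet and Brownian bridge predictors. They noted that Tibshirani et al. (2005) had been disappointed by a similar method, and suggested that the Haar wavelet used there represents spikes poorly.

That explanation concerns approximation. Suppose we remove it by taking $\omega$ to be exactly sparse in the chosen basis. Can a rough wavelet still do harm, and how much?

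Existing theory does not appear to answer this. The bound of Zhao, Ogden, and Reiss depends on the design through its smallest eigenvalue, whose order does not distinguish the wavelets studied here. Wang et al. (2014) advocated Haar wavelets and derived oracle inequalities along the lines of Bickel, Ritov, and Tsybakov (2009), which rest on a condition on the design. For inverse problems, Hohage and Miller (2019) obtained optimal rates with wavelets regular enough to characterize the relevant Besov spaces. Flemming and Hegland (2015) obtained upper bounds for less regular bases, including the Haar basis.

Lower bounds are known for particular designs. Zhang, Wainwright, and Jordan (2017) constructed designs that defeat reweighting. The closest result is that of Kelner et al. (2021). They showed that with random walk covariates, the plain or standardized LASSO in the original coordinates needs at least order $\sqrt N$ observations for noiseless recovery, and that a suitable change of basis repairs this. They also constructed designs that resist every change of basis. Kelner et al. (2024) studied scalings that improve on standardization. None of these works gives the rate as a function of the wavelet.

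We make three contributions, for Gaussian curves and Daubechies wavelets under the assumptions of Section 3. First, we find the exact worst-case prediction exponent for geometric level weights ranging from no weighting to standardization, apart from one boundary value. Second, for wavelets rougher than the curves, we find the best exponent over all nonrandom weights and all $j_0$. Finally, we exhibit a fixed step function with five nonzero Haar coefficients on which, for $n^{1/3}\le N=o(n^{1/2})$, the standardized Haar LASSO has no better rate than least squares. A smoother wavelet attains a nearly parametric rate on the same function.

Our lower bounds use the noise barrier and large signal bias of Bellec (2018). The main new step shows that the optimality conditions of the LASSO form a subdivision scheme with bounded forcing, whose growth can be computed. This step is related to the multifractal analysis of scaling functions (Daubechies and Lagarias 1994) and to concatenation arguments for matrix products (Feng 2009).

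Section 2 defines the estimators and Section 3 states the rates. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. WEIGHTED WAVELET-BASED LASSO

### 2.1 Wavelets and Their Regularity

We identify a sequence $v$ with the formal series $v(z)=\sum_lv_lz^l$. A Daubechies system with $p\ge1$ vanishing moments satisfies

$$\phi(t)=\sum_lh_l\phi(2t-l),\qquad \psi(t)=\sum_l\tilde h_l\phi(2t-l),\qquad \tilde h_l=(-1)^lh_{2p-1-l},$$

where

$$h(z)=(1+z)^pb(z),\qquad h(1)=2,\qquad h(z)h(1/z)+h(-z)h(-1/z)=4.\tag{2}$$

Here $b$ is a real polynomial of degree $p-1$ with no zero on the unit circle. Any choice of phase is allowed, and $p=1$ is the Haar system.

For $2\le q\le\infty$, define the $L^q$ smoothness and the Hölder exponent by

$$s(q)=\sup\{s:\phi\in B^s_{q,\infty}(\mathbb R)\},\qquad\alpha=s(\infty).$$

For Haar, $s(q)=1/q$. For $p\ge2$, we have $\alpha>0$ and $s(2)>1/2$ (Daubechies 1992, chap. 7). Compact support and Besov embedding show that $s$ is nonincreasing and that $\alpha\le s(q)\le\alpha+1/q$.

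Define the subdivision operator $(Tv)(z)=b(z)v(z^2)$. We use the following standard characterization of regularity (Villemoes 1994):

$$\text{the spectral radius of }T\text{ on }\ell^q(\mathbb Z)\text{ is }2^{1/q-s(q)}.\tag{3}$$

Let $f_{jl}$ denote the 1-periodization of $2^{j/2}f(2^jt-l)$. Put $N=2^J$ and $V_J=\operatorname{span}\{\phi_{Jl}\}$. For $0\le j_0<J$, the functions $\phi_{j_0l}$ and $\psi_{jl}$, $j_0\le j<J$, form an orthonormal basis $\mathcal B_{j_0}$ of $V_J$. A function is *$k$-sparse* if it is a combination of at most $k$ elements of $\mathcal B_0$.

### 2.2 The Estimator

Given weights $w_e\ge0$ and $\lambda\ge0$, let

$$\hat\omega\in\operatorname*{argmin}_{u\in V_J}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\langle x_i,u\rangle\big)^2+\operatorname{pen}(u),\qquad \operatorname{pen}(u)=\lambda\sum_{e\in\mathcal B_{j_0}}w_e|\langle u,e\rangle|.\tag{4}$$

We take any minimizer with at most $n$ nonzero coefficients; one always exists. The prediction error is $\|\hat\omega-\omega\|_X^2$, where $\|u\|_X^2=E\langle x_1,u\rangle^2$.

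### 2.3 Choice of the Weights

For $j_0=0$, the weights have *order $\gamma$* if $w_{\psi_{jl}}\asymp2^{-j(\gamma+1/2)}$ and $w_{\phi_{00}}\asymp1$, with fixed comparison constants. The unweighted criterion of Zhao, Ogden, and Reiss has order $-1/2$. Standardization means $w_e=\|e\|_X$, and by Lemma 1 it has order $H$ under the assumptions below.

## 3. RATES OF THE WAVELET-BASED LASSO ESTIMATOR

We let $N\to\infty$, with $n$ and $k$ depending on $N$. "With high probability" means with probability tending to one. In terms of Fourier coefficients, write $\|u\|_{-a}^2=\sum_{\nu\in\mathbb Z}(1+|\nu|)^{-2a}|\hat u(\nu)|^2$. We make the following assumptions.

**A1.** The $x_i$ are iid centered Gaussian elements of $L^2[0,1]$, and $\|u\|_X\asymp\|u\|_{-a}$, where $a=H+1/2$ and $H>0$. The errors are iid $N(0,\sigma^2)$ with $\sigma>0$, independent of the curves.

**A2.** The wavelet is a Daubechies wavelet with $p\ge H+1/2$.

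**A3.** For some fixed $\eta>0$, $(\log N)^3\le k\le\min(n,N^{1-\eta})$.

Assumption A1 holds for stationary periodic Gaussian curves whose Fourier coefficients have variances of order $(1+|\nu|)^{-2H-1}$. Such curves have Hölder exponent $H$. It also holds for a Brownian bridge with a Gaussian baseline (Section 4). Assumption A3 allows $N$ to exceed $n$.

Define

$$\tau_0(\gamma)=\inf_{2\le q<\infty}\big[1+q\{\gamma-s(q)\}\big],\qquad \tau(\gamma)=\min\big[1,\max\{0,\tau_0(\gamma)\}\big],$$

$$\theta(\gamma)=\frac{\tau(\gamma)+2(H-\gamma)}{1+2(H-\gamma)}.\tag{5}$$

For $\gamma<\alpha$, we have $\tau_0(\gamma)=-\infty$. For $\gamma>\alpha$, we have $\tau_0(\gamma)\ge2(\gamma-\alpha)>0$.

**Theorem 1.** *Assume A1–A3. Let $j_0=0$, and use nonrandom weights of order $\gamma\in[-1/2,H]$ with $\gamma\ne\alpha$. Put $D=k^{1-\theta(\gamma)}N^{\theta(\gamma)}$ and fix $\delta>0$.*

*(a) If $n\ge DN^\delta$, there is a nonrandom $\lambda$ such that, with high probability,*

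$$\|\hat\omega-\omega\|_X^2\le \frac{\sigma^2D}{n}N^\delta.$$

*This holds uniformly over $k$-sparse $\omega$, and over $\omega$ within $\|\cdot\|_X$-distance $O(n^{-1/2})$ of a $k$-sparse function. If $\gamma<\alpha$, both factors $N^\delta$ can be replaced by a power of $\log N$.*

*(b) There is a $k$-sparse $\omega$, depending on $n$ and $N$, such that, with high probability,*

$$\inf_{\lambda\ge0}\|\hat\omega-\omega\|_X^2\ge\frac{\sigma^2\min(D,n)}{n}N^{-\delta}.$$

*If all weights equal one, the infimum may also be taken over $j_0$.*

Thus the unweighted estimator has exponent $(2H+1)/(2H+2)$ for every wavelet satisfying A2, however $\lambda$ and $j_0$ are selected. The standardized estimator has exponent $\tau(H)$, which for $H\ne\alpha$ gives three regimes:

- If $H<\alpha$, it attains $k/n$ up to logarithms.
- If $\alpha<H<s(2)$, it loses a fractional power of $N/k$.
- If $H\ge s(2)$, it has the same exponent as least squares.

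The next result shows that reweighting cannot remove the loss. Call the scaling functions of $\mathcal B_{j_0}$ one *block*, and each level of wavelets another. We now allow a separate multiplier $\lambda$ for every block in (4).

**Theorem 2.** *Assume A1–A3 and $H>\alpha$. Put*

$$\theta_*=\frac{2(H-\alpha)}{1+2(H-\alpha)},\qquad D_*=k^{1-\theta_*}N^{\theta_*}.$$

*For each $j_0$, let arbitrary nonrandom nonnegative weights on $\mathcal B_{j_0}$ be given. There is an $\omega\in V_J$, with at most $k$ nonzero coefficients in every $\mathcal B_{j_0}$, such that for each $\delta>0$, with high probability,*

$$\inf\|\hat\omega-\omega\|_X^2\ge\frac{\sigma^2\min(D_*,n)}{n}N^{-\delta}.$$

*The infimum is over $j_0$ and all nonnegative block multipliers.*

Since $\theta(\gamma)\to\theta_*$ as $\gamma\uparrow\alpha$, Theorem 1(a) shows that this exponent is sharp. When the wavelet is rougher than the curves, nearly optimal weights therefore follow the smoothness of the wavelet.

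## 4. EXAMPLES

### 4.1 Explicit Exponents

Let $x_i$ be a Brownian bridge plus an independent $N(0,1)$ constant. If $F(t)=\int_0^tu$, then

$$\|u\|_X^2=\int_0^1F^2-\Big(\int_0^1F\Big)^2+F(1)^2.\tag{6}$$

For $u$ with mean zero, this equals $\sum_{\nu\ne0}|\hat u(\nu)|^2/(2\pi\nu)^2$. The last term of (6) controls the mean, so A1 holds with $H=1/2$. For the Haar wavelet, $\alpha=0$ and $\tau_0(\gamma)=2\gamma$ when $\gamma\ge0$.

For $p=2$, we have $b(z)=\{(1+\sqrt3)+(1-\sqrt3)z\}/4$, so $\|Tv\|_q^q=(|b_0|^q+|b_1|^q)\|v\|_q^q$. By (3),

$$1-qs(q)=\log_2(|b_0|^q+|b_1|^q),\qquad\alpha=2-\log_2(1+\sqrt3)\approx0.550.$$

Put $\pi_H=(H-\alpha)/\log_2(2+\sqrt3)$, and let $H_1\approx0.677$ be the value of $H$ at which $\pi_H=(2-\sqrt3)/4$. Minimizing over $q$ gives the exponent of the standardized LASSO:

$$\tau(H)=\begin{cases}0,&H<\alpha,\\ -\pi_H\log_2\pi_H-(1-\pi_H)\log_2(1-\pi_H),&\alpha<H\le H_1,\\ 2H-1,&H_1\le H\le1,\\ 1,&1\le H\le3/2.\end{cases}$$

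In the entropy range the minimizing $q$ takes every value in $[2,\infty)$, so the whole function $s(q)$ is needed.

**Table 1.** The exponent $\theta$ in the prediction error $k^{1-\theta}N^\theta/n$

| $H$ | Wavelet | Unweighted | Standardized | Infimum over weights |
|---|---|---|---|---|
| 1/2 | Haar | 2/3 | 1 | 1/2 |
| 1/2 | $p=2$ | 2/3 | 0 | 0 |
| 0.6 | $p=2$ | 0.69 | 0.18 | 0.09 |
| 1 | $p=2$ | 3/4 | 1 | 0.47 |

### 4.2 A Fixed Step Function

The theorems allow the unfavorable $\omega$ to change with $n$ and to have large coefficients. Neither is necessary for the Haar basis to fail. The function

$$\omega=1_{[3/8,1/2)}-1_{[1/2,5/8)}\tag{7}$$

has exactly five nonzero Haar coefficients.

**Proposition 1.** *Take the curves of (6), errors as in A1, and the coefficient function (7). Suppose $n^{1/3}\le N=o(n^{1/2})$. Use $j_0=0$ and the sample weights $w_e=(n^{-1}\sum_i\langle x_i,e\rangle^2)^{1/2}$. There are constants $c,C>0$ such that, with high probability:*

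*(a) with the Haar wavelet, $\|\hat\omega-\omega\|_X^2\ge c\sigma^2N/n$ for every $\lambda\ge0$;*

*(b) with $p=2$ and a suitable nonrandom $\lambda$, $\|\hat\omega-\omega\|_X^2\le\sigma^2(\log n)^C/n$.*

## 5. DISCUSSION

Sparsity of the coefficient function is not enough to justify a choice of wavelet. Informally, the optimality conditions fix the coarse wavelet coefficients of the residual-weighted average of the curves. That average then inherits the singularities of the wavelet, and the penalty limits how far finer coefficients can cancel them. An average of smoother curves can reproduce such singularities only if the fit is inaccurate.

Our theorems concern worst-case prediction, with the wavelet coefficients of the curves observed exactly. They do not show that this mechanism caused the result reported by Tibshirani et al. (2005). The tuning in Theorem 1(a) uses $k$, $H$ and $\sigma$, and we have not shown that cross-validation attains it. The lower bounds do apply to cross-validation, since they hold for all tuning values at once. We have not treated the boundary $\gamma=\alpha$ or the integrated squared error. Theorem 2 does not cover weights estimated separately for each coefficient, such as those of Zhao, Chen, and Ogden (2015).

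## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line and do not depend on $n$, $N$ or $k$. We take $N$ sufficiently large.

### A.1 Preliminaries

Put $\sigma_n=\sigma/\sqrt n$ and $\Delta=\hat\omega-\omega$, and define

$$\langle u,u'\rangle_n=\frac1n\sum_i\langle x_i,u\rangle\langle x_i,u'\rangle,\qquad \xi(u)=\frac1n\sum_i\varepsilon_i\langle x_i,u\rangle,\qquad g(u)=\xi(u)-\langle\Delta,u\rangle_n.$$

Given the errors, $\xi$ has the law of $n^{-1}\|\varepsilon\|_2\langle x_1,\cdot\rangle$. We work on the event $\sigma_n/2\le n^{-1}\|\varepsilon\|_2\le2\sigma_n$, which has high probability. For $e\in\mathcal B_{j_0}$, the optimality conditions are

$$|g(e)|\le\operatorname{pen}(e),\qquad g(e)=\operatorname{pen}(e)\operatorname{sign}\langle\hat\omega,e\rangle\ \text{ if }\langle\hat\omega,e\rangle\ne0.\tag{8}$$

Let $\chi(t)=\sum_{m=0}^p(-1)^m\binom pm\phi(t+m)$. Like $\psi$, this function has $p$ vanishing moments.

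**Lemma 1.** *For $f\in\{\psi,\chi\}$ and all $j\ge0$,*

$$\Big\|\sum_{l=0}^{2^j-1}c_lf_{jl}\Big\|_X\le C2^{-ja}\|c\|_2,\qquad\quad \|u\|_2\le C2^{ja}\|u\|_X\quad(u\in V_j).$$

*In particular, $\|\psi_{jl}\|_X\asymp2^{-ja}$.*

*Proof.* The function $f$ is the $p$th derivative of a bounded, compactly supported function. By bounded overlap, the sum has $\|\cdot\|_{-p}$-norm at most $C2^{-jp}\|c\|_2$ and $L^2$ norm at most $C\|c\|_2$. Since $a\le p$, Hölder's inequality for the Fourier coefficients gives the first bound.

If $u=\sum_lc_l\phi_{jl}$, then $\hat u(\nu)$ is $\hat\phi(2\pi\nu2^{-j})$ times the unitary discrete Fourier transform of $c$. Since $|\hat\phi|$ is bounded below on $[-\pi,\pi]$, we get $\|u\|_2^2\le C\sum_{|\nu|\le2^{j-1}}|\hat u(\nu)|^2$. The second bound follows. ∎

For any linear functional $g$ on $V_J$, form the $2^j$-periodic sequences $v_j=(2^{j/2}g(\chi_{jl}))_l$ and $d_j=(2^{j/2}g(\psi_{jl}))_l$. With $c_j=(2^{j/2}g(\phi_{jl}))_l$, the inverse wavelet transform reads $c_{j+1}(z)=h(z)c_j(z^2)+\tilde h(z)d_j(z^2)$. Multiplying by $(1-z)^p$ gives

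$$v_0=0,\qquad v_{j+1}=Tv_j+Ud_j,\qquad (Ud)(z)=(1-z)^p\tilde h(z)d(z^2).\tag{9}$$

For Theorem 1, put $\mu=H-\gamma\ge0$. For $\kappa\in[0,1]$, define $D_\kappa\in[k,N]$ by

$$D_\kappa^{1+2\mu}=k^{1-\kappa}N^{\kappa+2\mu}.\tag{10}$$

The quantity $D$ of that theorem is $D_{\tau(\gamma)}$.

### A.2 Proof of Theorem 1(a)

Write $P(u)=\sum_{e\in\mathcal B_0}w_e|\langle u,e\rangle|$, and let $u_S$ be the projection of $u$ on the span of $S\subset\mathcal B_0$.

**Lemma 2.** *Let $\kappa\in[0,1]$ exceed $\tau_0(\gamma)$. For $|S|\le k$ and $u\in V_J$,*

$$P(u_S)\le P(u)/8+J^CD_\kappa^{1/2+\mu}\|u\|_X.$$

*Proof.* Choose $2\le q<\infty$ and $0<s<s(q)$ with $1+q(\gamma-s)\le\kappa$. If $\gamma<0$, take $q=2$, which is possible because $s(2)\ge1/2$.

The constant function contributes at most $C\|u\|_X$. Suppose $S$ contains $k_j\le\min(k,2^j)$ wavelets at level $j$. They contribute at most $C\langle f,u\rangle$, where

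$$f=2^{-j(\gamma+1/2)}\sum_{l:\psi_{jl}\in S}\operatorname{sign}\langle u,\psi_{jl}\rangle\,\psi_{jl}.$$

Fix a smooth even cutoff equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $K_m$ multiply the $\nu$th Fourier coefficient by its value at $2^{-m}\nu$. Decompose $f=\sum_{m=j}^Jf_m$, where

$$f_j=K_jf,\qquad f_m=(K_m-K_{m-1})f\quad(j<m<J),\qquad f_J=f-K_{J-1}f.$$

Since $\psi\in B^s_{q,\infty}$ has compact support, bounded overlap and Jackson's inequality give

$$\|f_m\|_q^q\le Ck_j2^{-j(1+q\gamma)}2^{-(m-j)sq}.$$

Put $K'_m=K_{m+1}$ for $m<J$, and let $K'_J$ be the identity. Then $K'_mf_m=f_m$ and $\|K'_mu\|_2\le C2^{ma}\|u\|_X$. For $m=J$, the latter bound is Lemma 1.

Split $f_m=f'_m+f''_m$. If $\gamma\ge0$, let $f'_m=f_m1\{|f_m|\le\epsilon2^{-m\gamma}\}$, with $\epsilon$ to be chosen. If $\gamma<0$, let $f'_m=0$. For $0\le\gamma\le p$, Bernstein's inequality and the vanishing moments give, for every $j'<J$,

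$$|\langle K'_mf'_m,\psi_{j'l}\rangle|\le C\epsilon2^{-m\gamma-j'/2}\min(1,2^{(m-j')p})\le C\epsilon2^{-j'(\gamma+1/2)}.$$

The mean of $K'_mf'_m$ is at most $C\epsilon$ in absolute value. Hence $|\langle K'_mf'_m,u\rangle|\le C\epsilon P(u)$.

For the other part, $\|f''_m\|_2^2\le(\epsilon2^{-m\gamma})^{2-q}\|f_m\|_q^q$. Using $k_j\le k^{1-\kappa}2^{j\kappa}$, we obtain

$$2^{2ma}\|f''_m\|_2^2\le C\epsilon^{2-q}k_j2^{2m\mu}2^{(m-j)\{1+q(\gamma-s)\}}\le C\epsilon^{2-q}D_\kappa^{1+2\mu}.$$

Thus $|\langle K'_mf''_m,u\rangle|\le C\epsilon^{1-q/2}D_\kappa^{1/2+\mu}\|u\|_X$. Sum over the $O(J^2)$ pairs $(j,m)$, and take $\epsilon=c/J^2$ with $c$ small. ∎

Suppose first that $\tau(\gamma)<1$. Take $\kappa$ as in Lemma 2 with $D_\kappa\le DN^{\delta/2}$; if $\gamma<\alpha$, take $\kappa=0$. Define the norm

$$M(u)=D_\kappa^{1/2}\|u\|_X+D_\kappa^{-\mu}P(u).$$

Let $\Pi$ be the Fourier projection on $|\nu|\le D_\kappa$. Its range has dimension $O(D_\kappa)$, and $\|\Pi u\|_X\le C\|u\|_X$. Since $a=\mu+(\gamma+1/2)$ is a sum of nonnegative terms,

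$$\|(I-\Pi)\psi_{jl}\|_X\le C\min(2^{-ja},D_\kappa^{-a})\le CD_\kappa^{-\mu}2^{-j(\gamma+1/2)}.$$

Apply Cauchy–Schwarz to $\langle x_1,\Pi u\rangle$ and the Gaussian maximal inequality to the variables $\langle x_1,(I-\Pi)\psi_{jl}\rangle$. This gives

$$E\sup_{M(u)\le1}|\langle x_1,u\rangle|\le C\sqrt J.$$

The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) bounds $E\sup_{M(u)\le1}\big|\|u\|_n-\|u\|_X\big|$ by $Cn^{-1/2}$ times this expectation. By Markov's inequality, with high probability all $u\in V_J$ satisfy

$$|\xi(u)|\le\sigma_nJM(u),\qquad \|u\|_n\ge\|u\|_X-Jn^{-1/2}M(u).\tag{11}$$

Let $\omega'$ be the $k$-sparse approximation, with support $S$. With high probability, $\|\omega-\omega'\|_n^2\le\sigma_n^2D_\kappa$. Set $\lambda=2\sigma_nJD_\kappa^{-\mu}$ and $u=\hat\omega-\omega'$. By (8),

$$\langle\Delta,u\rangle_n\le\xi(u)+\lambda\{P(\omega')-P(\hat\omega)\}\le\xi(u)+\lambda\{2P(u_S)-P(u)\}.$$

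The left side is at least $(\|u\|_n^2-\sigma_n^2D_\kappa)/2$. We may assume $\|u\|_X\ge\sigma_nD_\kappa^{1/2}$, since otherwise the claim holds. Lemma 2 and (11) then give

$$\tfrac12\|u\|_n^2+\tfrac14\lambda P(u)\le\sigma_nJ^CD_\kappa^{1/2}\|u\|_X.$$

Therefore $M(u)\le J^CD_\kappa^{1/2}\|u\|_X$. For $n\ge J^CD_\kappa$, (11) yields $\|u\|_n\ge\|u\|_X/2$. It follows that $\|u\|_X^2\le J^C\sigma_n^2D_\kappa$, as required.

If $\tau(\gamma)=1$, then $D=N$ and $n\ge N^{1+\delta}$. Take $\lambda=0$. With high probability, $\|\cdot\|_n\asymp\|\cdot\|_X$ on $V_J$, and least squares satisfies $\|\hat\omega-\omega'\|_n\le\|\omega-\omega'\|_n+2\sigma_n\sqrt N$. ∎

The proof uses the weights only through their comparison constants. It therefore also covers random weights that have order $\gamma$ with high probability.

### A.3 Growth Under Subdivision

We have $(T^mv)(z)=b^{[m]}(z)v(z^{2^m})$, where $b^{[m]}(z)=\prod_{i<m}b(z^{2^i})$. Write

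$$b^{[m]}(z)=\sum_{\nu=0}^{2^m-1}z^\nu f_{m\nu}(z^{2^m}).$$

Each $f_{m\nu}$ has degree less than $p$, and $(T^mv)_{\nu+2^ml}=(f_{m\nu}*v)_l$. Let $|f|$ denote the largest absolute coefficient of a polynomial $f$. Young's inequality bounds the norm of $T^m$ on $\ell^q$ by $p(\sum_\nu|f_{m\nu}|^q)^{1/q}$. That norm is at least the $m$th power of the spectral radius. By (3), for all $m$ and $q$,

$$\sum_\nu|f_{m\nu}|^q\ge p^{-q}2^{m\{1-qs(q)\}},\qquad\max_\nu|f_{m\nu}|\ge p^{-1}2^{-m\alpha}.\tag{12}$$

The next lemma says that an entry of $v$ cannot be hidden by cancellation with its neighbors.

**Lemma 3.** *There are $R$ and $c>0$ such that, for every real polynomial $f$ of degree less than $p$, every sequence $v$ and every $l$,*

$$\max_{|l'-2^{2p}l|\le R}|(f*T^{2p}v)_{l'}|\ge c|f|\,|v_l|.$$

*Proof.* Fix a complex $\zeta\ne0$, and form the binary tree of its successive square roots to depth $2p$. A leaf is a zero of $b^{[2p]}$ exactly when its path, excluding the root, contains a zero of $b$.

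By (2), two siblings $z$ and $-z$ cannot both be zeros of $b$. If $|\zeta|=1$, the tree contains no zero of $b$. Otherwise different depths have different moduli, so at most $p-1$ depths contain a zero. The number of paths avoiding the zeros never decreases, and it doubles at every other depth. Hence at least $2^{p+1}\ge p$ leaves are not zeros of $b^{[2p]}$.

Write

$$f(z)b^{[2p]}(z)=\sum_{\nu=0}^{2^{2p}-1}z^\nu Q_\nu(f,z^{2^{2p}}),$$

where the $Q_\nu$ are polynomials in $f_0,\dots,f_{p-1}$ and $\zeta$. If they all vanish at a complex point with $\zeta\ne0$, then $fb^{[2p]}$ vanishes at every leaf, which forces $f=0$. So each $f_i\zeta$ vanishes on their common zero set. Hilbert's Nullstellensatz gives an integer $K$ and polynomials $A_{i\nu}$ such that

$$(f_i\zeta)^K=\sum_\nu A_{i\nu}(f,\zeta)Q_\nu(f,\zeta),\qquad0\le i<p.$$

By homogeneity, assume $|f|=|f_i|=1$. Multiply this identity by $v(\zeta)$ and compare the coefficients of $\zeta^{l+K}$. The coefficient of $\zeta^{l''}$ in $Q_\nu v$ is $(f*T^{2p}v)_{\nu+2^{2p}l''}$. Thus $v_l$ is a linear combination, with bounded coefficients, of entries of $f*T^{2p}v$ within a bounded distance of $2^{2p}l$. ∎

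For a sequence with a specified period, let

$$E_B(v)=\sum_lv_l^2\,1\{|v_l|\ge B\},$$

where the sum runs over one period. Each application of $T$ doubles the specified period. Put $G=2^\gamma T$.

**Lemma 4.** *Let $\gamma>\alpha$ and $0<\kappa<\tau_0(\gamma)$. There is an integer $r\ge1$ such that, for every periodic $v$ and every $B>0$,*

$$E_{4B}(G^rv)\ge4\cdot2^{r\kappa}E_B(v).$$

*Proof.* Fix $m$ and put $\beta_\nu=c2^{\gamma m}|f_{m\nu}|/4$, with $c$ from Lemma 3. That lemma assigns to each pair $(l,\nu)$ an entry of $G^{m+2p}v$ of size at least $4\beta_\nu|v_l|$. Its index is $\nu+2^ml'$, where $|l'-2^{2p}l|\le R$. Modulo the period, this assignment is at most $R'$-to-one, where $R'=2R+1$.

Iterate $K$ times, retaining only the $l$ with $|v_l|\ge B$ and the products of the $\beta_\nu$ that are at least one. This gives

$$E_{4B}(G^{K(m+2p)}v)\ge(R')^{-K}Z_KE_B(v),$$

where

$$Z_K=\sum_{\nu_1,\dots,\nu_K}(\beta_{\nu_1}\cdots\beta_{\nu_K})^2\,1\{\beta_{\nu_1}\cdots\beta_{\nu_K}\ge1\}.$$

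For iid variables $Y_i$ taking finitely many values, Chernoff (1952) showed that

$$\Pr(Y_1+\dots+Y_K\ge0)^{1/K}\to\inf_{s\ge0}Ee^{sY_1}.$$

Let $Y_1=\log\beta_\nu$ with probability proportional to $\beta_\nu^2$. Then, by (12),

$$\lim_{K\to\infty}Z_K^{1/K}=\inf_{q\ge2}\sum_\nu\beta_\nu^q\ge2^{m\tau_0(\gamma_m)},\qquad\gamma_m=\gamma-\frac{\log_2(4p/c)}m.$$

The function $\tau_0$ is finite and concave on $(\alpha,\infty)$, hence continuous there. Choose $m$ so large that $2^{m\tau_0(\gamma_m)}>2R'2^{(m+2p)\kappa}$. The claim then holds with $r=K(m+2p)$ for a sufficiently large $K$. ∎

### A.4 Two Criteria for a Poor Fit

Consider the dictionary consisting of $\phi_{jl}$ and $\psi_{jl}$ for $j<J$, and $\chi_{jl}$ for $j\le J$. It has at most $4N$ elements. On a fixed subspace of dimension at most $2n$, the Gaussian operator norm bound gives

$$\Pr\Big(\sup_u\|u\|_n/\|u\|_X>1+\sqrt2+s\Big)\le e^{-ns^2/2}.$$

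By a union bound, with high probability $\|u\|_n\le C\sqrt J\|u\|_X$ for every combination of at most $2n$ dictionary elements. We work on this event.

In the lower bounds, $\Delta$ is such a combination because $k\le n$. Hence, for every fit and every combination $u$ of at most $n$ elements,

$$|g(u)-\xi(u)|\le CJ\|\Delta\|_X\|u\|_X.\tag{13}$$

For $f\in\{\psi,\chi\}$ and $|I|\le n$, Lemma 1 and duality then give

$$\sum_{l\in I}|g(f_{jl})-\xi(f_{jl})|^2\le CJ^22^{-2ja}\|\Delta\|_X^2.\tag{14}$$

Given a *target* $\bar D\in[k,N]$, put $D'=\min(\bar D,n)$ and choose $L$ with $D'/4<2^L\le D'/2$. Call a fit *poor* if $J^2\|\Delta\|_X^2\ge c\sigma_n^2D'$ for a sufficiently small constant $c$.

**Noise criterion.** Fix a nonrandom set $A$ of at least $2^{L-1}$ positions at level $L$. The conditional covariance of $(\xi(\psi_{Ll}))_{l\in A}$ has diagonal entries and operator norm of order $\sigma_n^22^{-2La}$. By Chebyshev's inequality, this vector has squared length at least $c\sigma_n^22^{-2La}|A|$, except with probability $O(2^{-L})$. Outside that event, (14) shows that, for a small constant $c_0$,

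$$\max_{l\in A}|g(\psi_{Ll})|\le c_0\sigma_n2^{-La}\quad\Longrightarrow\quad\text{the fit is poor}.\tag{15}$$

**Bias criterion.** We may restrict attention to fits with $\|\Delta\|_X^2\le\sigma_n^2N$, since the others are poor. Lemma 1 then gives $\|\Delta\|_2\le C\sigma_nN^{a+1/2}$. Given $\omega_0\in V_J$, we always take $\omega$ to be a positive multiple of $\omega_0$ whose nonzero coefficients, in every $\mathcal B_{j_0}$, exceed this bound in absolute value. The fit then has the correct signs on the support of $\omega$.

Let $u$ be a nonrandom function, as in (13), whose nonzero coefficients have the same signs as those of $\omega$. By (8), $g(u)=\operatorname{pen}(u)$. Since $|\xi(u)|/\|u\|_X=O_P(\sigma_n)$, (13) gives, simultaneously for all these fits,

$$CJ\|\Delta\|_X\ge\operatorname{pen}(u)/\|u\|_X-O_P(\sigma_n).\tag{16}$$

### A.5 Proof of Theorem 1(b)

If $\gamma<\alpha$, take $\kappa=0$. If $\gamma>\alpha$, take $0<\kappa<\tau(\gamma)$ with $D_\kappa\ge DN^{-\delta/2}$. It suffices to show that every fit is poor for the target $D_\kappa$. Since $|g(\psi_{Ll})|\le C\lambda2^{-L(\gamma+1/2)}$ and $2^L\le D_\kappa$, (15) allows us to assume

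$$\lambda\ge c\sigma_nD_\kappa^{-\mu}.\tag{17}$$

*The case $\gamma<\alpha$.* Let $u$ be the sum of $k-1$ distinct wavelets at level $J-1$, and put $\omega_0=1+u$. By Lemma 1, (17) and (10),

$$\operatorname{pen}(u)/\|u\|_X\ge c\lambda N^\mu\sqrt k\ge c\sigma_nD_0^{1/2}.$$

The fit is poor by (16).

If all weights equal one, this argument applies unchanged to every $j_0\le L$. For $j_0>L$, all scaling coefficients of $\omega$ are positive, so $g(\phi_{j_0l})=\lambda$ for every $l$. Each $\psi_{Ll}$ belongs to $V_{j_0}$ and has mean zero. Hence $g(\psi_{Ll})=0$, and (15) applies.

*The case $\gamma>\alpha$.* Rescale $\lambda$ and the weights so that $1\le W_{jl}\le C$, where $W_{jl}=2^{j(\gamma+1/2)}w_{\psi_{jl}}$. Put $\bar v_j=2^{j\gamma}v_j/\lambda$ and $\bar d_j=2^{j\gamma}d_j/\lambda$. Equations (8) and (9) become

$$\bar v_0=0,\qquad\bar v_{j+1}=G\bar v_j+2^\gamma U\bar d_j,\qquad|\bar d_{jl}|\le W_{jl}.\tag{18}$$

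Take $r$ from Lemma 4. There is a constant $B_0\ge1$ such that $\|\bar v_{j+r}-G^r\bar v_j\|_\infty\le B_0$. For $B\ge B_0$, an entry of size at least $4B$ retains half its size under this perturbation. Therefore

$$E_{2B}(\bar v_{j+r})\ge\tfrac14E_{4B}(G^r\bar v_j)\ge2^{r\kappa}E_B(\bar v_j).\tag{19}$$

We now choose $\omega_0$ to start this growth. Put $\ell=\lfloor\log_2k\rfloor$. By (18), $\bar v_\ell$ is a linear function of the array $(\bar d_{jl})_{j<\ell}$. Thus

$$\Phi=\sum_l(|\bar v_{\ell l}|-B_0)_+^2$$

is a convex function of that array, and $\tfrac14E_{2B_0}(\bar v_\ell)\le\Phi\le E_{B_0}(\bar v_\ell)$.

Fix $K$ with $4^K\ge2B_0$. Consider the array equal to one at level $\ell-Kr-1$ and zero elsewhere. The operator $U$ maps the constant sequence one to $(2^p(-1)^l)_l$, so $E_1(\bar v_{\ell-Kr})\ge2^{\ell-Kr}$. Applying Lemma 4 $K$ times gives $\Phi\ge ck$ for this array.

By convexity, $\Phi\ge ck$ at some vertex of the box $|\bar d_{jl}|\le W_{jl}$. Let $\omega_0=\sum_{j<\ell}\sum_l\pm\psi_{jl}$ have the signs of that vertex. This function is $k$-sparse. By (8), every fit with the correct signs realizes that vertex, and so has $E_{B_0}(\bar v_\ell)\ge ck$.

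Iterate (19) to a level $j_1$ with $J-r<j_1\le J$. By A3, we obtain

$$E_B(\bar v_{j_1})\ge ck^{1-\kappa}N^\kappa,\qquad B=B_02^{(j_1-\ell)/r}\ge cN^{\eta/r}.$$

Let $I$ be the set of positions where $|\bar v_{j_1l}|\ge B$, reduced to $n$ elements if it is larger. Then

$$\sum_{l\in I}\bar v_{j_1l}^2\ge c\min(n,k^{1-\kappa}N^\kappa).$$

With high probability, $\max_l|\xi(\chi_{j_1l})|\le\sigma_nJN^{-a}$. By (17), the contribution of $\xi$ to each $\bar v_{j_1l}$ is then at most $CJ\sigma_n/(\lambda N^\mu)\le CJ\le B/2$. Equations (14), (17) and (10) now give

$$J^2\|\Delta\|_X^2\ge c\lambda^2N^{2\mu}\min(n,k^{1-\kappa}N^\kappa)\ge c\sigma_n^2\min(n,D_\kappa).\qquad∎$$

### A.6 Proof of Theorem 2

Use the target $D_*$. We first show that, for $e=\phi_{jl}$ or $e=\psi_{jl}$ with $L\le j<J$,

$$\max_{l'}|\langle e,\chi_{Jl'}\rangle|\ge c2^{-(J-j)(\alpha+1/2)}.\tag{20}$$

Apply (9) to the functional $\langle e,\cdot\rangle$. Then $v_J$ is the periodization of $2^{j/2}T^{J-j-1}v$, where $v$ is a translate of one of two fixed, nonzero, finitely supported sequences. The periodic copies do not overlap, because $L\to\infty$. Convolution with $v$ is injective on polynomials of degree less than $p$. Hence $\|T^mv\|_\infty\ge c\max_\nu|f_{m\nu}|$, and (12) proves (20).

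Fix $j_0$ and put $j^*=\max(j_0,L)$. The expansions of the $\psi_{Ll}$ in $\mathcal B_{j_0}$ use a single block: the level-$L$ wavelets if $j_0\le L$, and the scaling functions otherwise. If $\lambda$ is the multiplier of that block, then

$$\operatorname{pen}(\psi_{Ll})=\lambda\pi_l,\qquad\pi_l=\sum_ew_e|\langle\psi_{Ll},e\rangle|.$$

Let $\bar\pi$ be a median of these nonrandom numbers. Apply (15) to $A=\{l:\pi_l\le\bar\pi\}$. The exceptional probabilities, summed over $j_0$, total $O(J2^{-L})=o(1)$ by A3. We may therefore assume

$$\lambda\bar\pi>c_0\sigma_n2^{-La}.\tag{21}$$

Put $k'=\lfloor k/(C_1J^2)\rfloor$ with $C_1$ large, and choose $k'$ positions with $\pi_l\ge\bar\pi$. The sum defining $\pi_l$ has at most $C2^{j^*-L}$ nonzero terms. By Cauchy–Schwarz, some $e_l\in\mathcal B_{j_0}$ with $\langle e_l,\psi_{Ll}\rangle\ne0$ satisfies

$$w_{e_l}\ge c2^{-(j^*-L)/2}\bar\pi.$$

By compact support, the map $l\mapsto e_l$ is at most $C$-to-one. By (20) and $\alpha\ge0$, there is a function $\chi^{(l)}\in\{\chi_{Jl'}\}$ with

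$$w_{e_l}|\langle e_l,\chi^{(l)}\rangle|\ge c\bar\pi2^{-(J-L)(\alpha+1/2)}.\tag{22}$$

Collect the distinct functions $\chi^{(l)}$ obtained for all $j_0$; there are at most $Jk'$. Let $\omega_0$ be their linear combination with independent coefficients uniform on $[-1,1]$. Conditioning on the other coefficients shows that

$$\Pr\big\{|\langle e_l,\omega_0\rangle|<|\langle e_l,\chi^{(l)}\rangle|/(4J)\big\}\le1/(4J).$$

For a given $j_0$, the probability that this occurs at more than half of the $k'$ positions is at most $1/(2J)$. We can thus fix a realization for which, at every $j_0$, it occurs at no more than half of them.

Each $\chi_{Jl'}$ has at most $CJ$ nonzero coefficients in any $\mathcal B_{j_0}$. So $\omega_0$ has at most $k$, provided $C_1$ is large. Lemma 1, (21) and (22) give

$$\|\omega_0\|_X\le C(Jk')^{1/2}N^{-a},\qquad\operatorname{pen}(\omega_0)\ge c\sigma_nk'J^{-1}2^{-La}2^{-(J-L)(\alpha+1/2)}.$$

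Since $2^L\le D_*$,

$$\frac{\operatorname{pen}(\omega_0)}{\|\omega_0\|_X}\ge c\sigma_nJ^{-5/2}\sqrt k\,(N/D_*)^{H-\alpha}=c\sigma_nJ^{-5/2}D_*^{1/2}.$$

Because $D_*\ge N^{\theta_*}$, this dominates the noise term in (16). Every fit not already poor therefore has $\|\Delta\|_X^2\ge c\sigma_n^2D_*J^{-7}$. ∎

### A.7 Proof of Proposition 1

Since $N=o(n)$, we have $\|u\|_n=\{1+o_P(1)\}\|u\|_X$ uniformly on $V_J$. The sample weights thus have order $1/2$ with high probability.

(a) Here $\Delta\in V_J$, so (13) and (14) hold without the factors of $J$. With target $N$, the noise criterion settles all $\lambda\le c\sigma_n$. For larger $\lambda$, we may assume $\|\Delta\|_X\le\sigma_n\sqrt N$.

For $j\le2$, the Fourier coefficients of $\psi_{jl}$ are $O(1/|\nu|)$. Splitting at $|\nu|=N$ and using Lemma 1 gives

$$|\langle\Delta,\psi_{jl}\rangle|\le C\sqrt N\|\Delta\|_X+CN^{-1/2}\|\Delta\|_2\le C\sigma_nN\to0.$$

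The five nonzero coefficients of $\omega$ therefore have the correct signs in the fit.

Induction on $J$ gives

$$u:=N\big(1_{[1/2-1/N,\,1/2)}-1_{[1/2,\,1/2+1/N)}\big)=2\psi_{00}-\sum_{j=1}^{J-1}2^{j/2}\big(\psi_{j,2^{j-1}-1}+\psi_{j,2^{j-1}}\big).$$

The terms with $j\le2$ sum to $8\omega$. By (6), $\|\psi_{jl}\|_X^2=4^{-j}(1-\tfrac342^{-j})/12$. Hence (8) yields

$$\frac{\sqrt{12}\,g(u)}\lambda\ge2\sum_{j=0}^22^{-j/2}\big(1-\tfrac342^{-j}\big)^{1/2}-2\sum_{j\ge3}2^{-j/2}-o_P(1)\ge3.01-2.42-o_P(1).$$

Also $\|u\|_X\le N^{-1/2}$ by (6). Inequality (13), without its factor $J$, gives $\|\Delta\|_X\ge c\lambda\sqrt N-O_P(\sigma_n)$. This proves (a).

(b) Let $\omega'$ be the projection of $\omega$ on $V_J$. Only wavelets whose support contains a jump have nonzero coefficients. There are $O(1)$ of these at each level, with coefficients $O(2^{-j/2})$. Thus $\omega'$ is $O(J)$-sparse, and Lemma 1 gives

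$$\|\omega-\omega'\|_X\le C\sum_{j\ge J}2^{-3j/2}=O(n^{-1/2}).$$

Apply Theorem 1(a), in its form for random weights, with $\gamma=H=1/2<\alpha$ and $k=\lceil(\log N)^3\rceil$. ∎

## REFERENCES

Bellec, P. C. (2018), "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators," arXiv:1804.01230.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous Analysis of Lasso and Dantzig Selector," *The Annals of Statistics*, 37, 1705–1732.

Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *The Annals of Mathematical Statistics*, 23, 493–507.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Daubechies, I., and Lagarias, J. C. (1994), "On the Thermodynamic Formalism for Multifractal Functions," *Reviews in Mathematical Physics*, 6, 1033–1070.

Feng, D.-J. (2009), "Lyapunov Exponents for Products of Matrices and Multifractal Analysis. Part II: General Matrices," *Israel Journal of Mathematics*, 170, 355–394.

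Flemming, J., and Hegland, M. (2015), "Convergence Rates in $\ell^1$-Regularization When the Basis Is Not Smooth Enough," *Applicable Analysis*, 94, 464–476.

Hohage, T., and Miller, P. (2019), "Optimal Convergence Rates for Sparsity Promoting Wavelet-Regularization in Besov Spaces," *Inverse Problems*, 35, 065005.

Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. (2021), "On the Power of Preconditioning in Sparse Linear Regression," arXiv:2106.09207.

——— (2024), "Lasso With Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps," arXiv:2402.15409.

Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society*, Series B, 58, 267–288.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., and Knight, K. (2005), "Sparsity and Smoothness via the Fused Lasso," *Journal of the Royal Statistical Society*, Series B, 67, 91–108.

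Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Villemoes, L. F. (1994), "Wavelet Analysis of Refinement Equations," *SIAM Journal on Mathematical Analysis*, 25, 1433–1460.

Wang, X., Nan, B., Zhu, J., and Koeppe, R. (2014), "Regularized 3D Functional Regression for Brain Image Data via Haar Wavelets," *The Annals of Applied Statistics*, 8, 1045–1064.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), "Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators," *Electronic Journal of Statistics*, 11, 752–799.

Zhao, Y., Chen, H., and Ogden, R. T. (2015), "Wavelet-Based Weighted LASSO and Screening Approaches in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 24, 655–675.

Zhao, Y., Ogden, R. T., and Reiss, P. T. (2012), "Wavelet-Based LASSO in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 21, 600–617.
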